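\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\large\bf Berry-Ess\'een bounds and optimal drift estimation for fractional
Ornstein-Uhlenbeck processes observed at path-dependent times}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Let $dX_t=-\theta X_tdt+dB_t$, where $\theta>0$
and $B$ is a fractional Brownian motion of index $H\in(\frac12,\frac34)$. The
process is recorded on $[0,T]$, $T=n\Delta$, at times which are at most $\Delta$
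apart. We ask what happens to the estimation of $\theta$ when these times may
depend on the trajectory. We find the exact order of the worst Kolmogorov distance
between the least squares estimator and the normal law. Its central limit theorem
holds for all sampling rules if and only if $n\Delta^{4H-1}\to0$, and otherwise it
fails for the rule which samples twice as fast after a large increment. We then
consider all estimators. When $\Delta\log^2T\le1$, the minimax rate is
$T^{-1/2}+\Delta^H/\sqrt{\log(e+T\Delta^{2H})}$. The lower bound rests on a
coupling under which two processes with different drifts meet in every interval of
length $\Delta$.\\

\noindent{\bf Key words:} fractional Ornstein-Uhlenbeck processes, endogenous
sampling, least squares estimator, Kolmogorov distance, minimax rate, coupling.}

\section{Introduction}

Let $B$ be a fractional Brownian motion with known Hurst index
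$H\in(\frac12,\frac34)$, and let
\begin{equation}\label{OU}
X_0=x_0,\qquad dX_t=-\theta X_t\,dt+dB_t,\quad t\ge0 .
\end{equation}
The unknown drift $\theta$ lies in $\Theta=[\theta_0,\theta_1]$, where
$0<\theta_0<\theta_1$. Let $\Delta_n\to0$ with $T_n=n\Delta_n\to\infty$, and let
$\Pn$ be the set of finite partitions $\pi=\{0=t_0<\dots<t_m=T_n\}$ whose steps are
at most $\Delta_n$. For a fixed $\pi$, the least squares estimator (LSE) is
\begin{equation}\label{LSE}
\widehat\theta(\pi)
=-\frac{\sum_i\int_{t_{i-1}}^{t_i}X_{t_{i-1}}\,\delta X_t}{D(\pi)}
=-\frac{\sum_i\big[X_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})-w(t_{i-1},t_i)\big]}{D(\pi)} .
\end{equation}
Here $\delta$ denotes Skorohod integration, $w(s,t)=E[X_s(B_t-B_s)]$ and
$D(\pi)=\sum_i(t_i-t_{i-1})X_{t_{i-1}}^2$. We put $\widehat\theta(\pi)=0$ if
$D(\pi)=0$. For the grid $t_i=i\Delta_n$, Es-Sebaiy \cite{E} proved consistency
and a Berry-Ess\'een bound. That bound can be made to tend to zero exactly when
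\begin{equation}\label{eps}
\varepsilon_n:=\sqrt{n\Delta_n^{4H-1}}=\sqrt{T_n}\,\Delta_n^{2H-1}\longrightarrow0 .
\end{equation}

Our question is whether the observation times may depend on the trajectory. A
\emph{design} is a Markov kernel from $C([0,T_n])$ to $\Pn$. It draws a partition
$\pi$ given the path of $X$, and the data are the pairs $(t_i,X_{t_i})$. A design
is \emph{sequential} if each $t_{i+1}$ is a function of $(t_j,X_{t_j})_{j\le i}$.
A simple example is
\begin{equation}\label{star}
\pi^*=\{j\Delta_n:0\le j\le n\}\cup
\big\{(j+\tfrac12)\Delta_n:\ 1\le j<n,\
|X_{j\Delta_n}-X_{(j-1)\Delta_n}|>\Delta_n^H\big\}.
\end{equation}
For random $\pi$ we define $\widehat\theta(\pi)$ by the last expression in
\eqref{LSE}. The first one is not available in general: we shall see that for
level-crossing times the frozen path is not Skorohod integrable.

The LSE based on a continuous record was introduced by Hu and Nualart \cite{HN}.
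It was extended to all $H$ in \cite{HNZ}, and Berry-Ess\'een bounds for it are in
\cite{CKL}. Like \eqref{LSE}, it involves $\theta$ through the Skorohod integral.
The second moment estimator has no such defect. Its discrete version is studied in
\cite{HS,DEKN,EC}, and an asymptotic expansion of its continuous version is given
in \cite{TY}. All these works use deterministic observation times.

Random and endogenous times have been studied for Markov processes and
semimartingales, see \cite{AM,DG,F}. The arguments there rely on Markov or
martingale properties which $X$ lacks. In spatial statistics, dependence between
the design and the field is called preferential sampling \cite{DMS}. The
$1/H$-variation of $B$ along level-crossing partitions is the subject of
\cite{DLMP}. We know of no earlier result on the estimation of $\theta$ in
\eqref{OU} which is uniform over path-dependent designs.

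Our results are the following. The choice of the times can move the LSE in either
direction by a constant multiple of $\Delta_n^{2H-1}$, and by no more (Theorem
\ref{range}). The worst Kolmogorov distance is of the order of the continuous-record
distance plus $\min(1,\varepsilon_n)$, up to a term $1/T_n$ (Theorem \ref{BE}).
Thus \eqref{eps}, which is not necessary on the equidistant grid, is the exact
condition for the central limit theorem to survive path-dependent sampling. It is
already necessary for $\pi^*$. Other estimators do better. If
$\Delta_n\log^2T_n\le1$, the optimal rate over all estimators, for the worst design, is
\begin{equation}\label{rate}
r_n=\frac1{\sqrt{T_n}}+\frac{\Delta_n^H}{\sqrt{L_n}},\qquad
L_n=\log\big(e+T_n\Delta_n^{2H}\big).
\end{equation}
It is attained by an explicit statistic which uses no knowledge of the design
(Theorem \ref{upper}). It cannot be improved even if the design is known (Theorem
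\ref{lower}).

Section 2 collects the Gaussian tools. Section 3 treats the LSE, and Section 4 the
optimal rate.

\section{Preliminaries}

We write $T,\Delta,L$ for $T_n,\Delta_n,L_n$, and all estimates are meant for $n$
large. Positive constants $C,c$ depend only on $H,x_0,\Theta$ and may change from
line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. We denote by $N$ a
standard normal variable, by $\Phi$ its distribution function, and by $P_\theta$
the law of $X$ on $C([0,T])$. Also, $\dK(F,N)=\sup_z|P(F\le z)-\Phi(z)|$.

We refer to \cite{N} for Malliavin calculus. Put $\alpha_H=H(2H-1)$. The Hilbert
space $\HH$ of $B$ contains $L^2([0,T])$, on which
\begin{equation}\label{norm}
\|\varphi\|_\HH^2=\alpha_H\iint\varphi(u)\varphi(v)|u-v|^{2H-2}du\,dv
=c_H\int_\R|\widehat\varphi(\xi)|^2|\xi|^{1-2H}d\xi .
\end{equation}
If $u\in\mathrm{Dom}\,\delta$, then $E[F\delta(u)]=E\langle DF,u\rangle_\HH$ for
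all $F\in\mathbb D^{1,2}$. We have $X_t=x_0e^{-\theta t}+B(e_t)$ with
$e_t(v)=e^{-\theta(t-v)}1_{[0,t]}(v)$. For $t>0$,
\begin{equation}\label{k}
\langle e_t,\varphi\rangle_\HH=\int_0^Tk_t(u)\varphi(u)du,\qquad
0<k_t(u):=\alpha_H\int_0^te^{-\theta(t-v)}|u-v|^{2H-2}dv\le C .
\end{equation}
Let $R(s,t)=\mathrm{Cov}(X_s,X_t)$ and $\mu=\mu(\theta)=H\Gamma(2H)\theta^{-2H}$.
Then
\begin{equation}\label{cov}
\begin{gathered}
0\le R(s,t)\le C(1+|t-s|)^{2H-2},\qquad 0\le\mu-R(t,t)\le Ce^{-\theta t},\\
|R(t,t)-R(s,t)|\le C|t-s| .
\end{gathered}
\end{equation}
The first two bounds follow from \eqref{norm} by comparison with the stationary
solution \cite{CKM}. The third follows from
$R(t,t)-R(s,t)=\int_s^t(k_t(u)-\theta R(u,t))du$. As $H<\frac34$, \eqref{cov} gives
\begin{equation}\label{I}
E(I-\mu T)^2\le CT,\qquad\text{where } I:=\int_0^TX_t^2dt .
\end{equation}

The continuous-record LSE is $\widetilde\theta_T=-I^{-1}\int_0^TX_t\delta X_t$. By
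\cite[Lemma 3.1]{E} and the change of variables formula for Young integrals,
\begin{equation}\label{cont}
\widetilde\theta_T\,I=\int_0^Ta(u)du-\frac{X_T^2-x_0^2}2,\qquad
a(u)=\alpha_H\int_0^ue^{-\theta y}y^{2H-2}dy .
\end{equation}
It is proved in \cite{HN} that $\sqrt T(\widetilde\theta_T-\theta)$ converges in
law to $\sigma_HN$, where
\[
\sigma_H^2=(4H-1)\theta\Big(1+\frac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2-2H)\Gamma(2H)}\Big).
\]
There $x_0=0$. The general case follows from \eqref{I}, since $x_0$ only adds a
term bounded in $L^2$ to $\int_0^TX_t\delta B_t$.

We use the following consequence of Arcones' inequality \cite[Lemma 1]{A}. Let
$(\xi_j)$ be a centered stationary Gaussian sequence in $\R^d$, with nondegenerate
marginal law and square summable covariances. If $f$ is even and
$Ef(\xi_1)^2<\infty$, then
\begin{equation}\label{arc}
\mathrm{Var}\Big(\sum_{j=1}^nf(\xi_j)\Big)=O(n).
\end{equation}

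Finally, let $\|\cdot\|_\theta$ be the Cameron-Martin norm of $P_\theta$. Thus
$\|f\|_\theta$ is the supremum of $|\ell(f)|$ over the finite linear combinations
$\ell$ of point evaluations such that $\mathrm{Var}\,\ell(X)\le1$.

\begin{lemma}\label{CM}
(i) Let $f\in C^1([0,T])$ with $f(0)=0$, and let $g=(f'+\theta f)1_{[0,T]}$. Then
\[
\|f\|_\theta^2\le C\int_0^\infty u^{-2H}\|g(\cdot+u)-g\|_{L^2(\R)}^2\,du .
\]
In particular, $\|f\|_\theta<\infty$ if $f$ is smooth.

(ii) If $f$ is a continuous process adapted to $B$, then
$\dTV(\mathrm{Law}(X+f),P_\theta)\le\frac12(E\|f\|_\theta^2)^{1/2}$.
\end{lemma}

\begin{proof}
Adding $f$ to $X$ amounts to adding $f+\theta\int_0^\cdot f$ to $B$. In (i) we
therefore have $\|f\|_\theta=\sup|\int\varphi g|$, over step functions with
$\|\varphi\|_\HH\le1$. By \eqref{norm} and the Cauchy-Schwarz inequality,
$\|f\|_\theta^2\le C\int|\widehat g(\xi)|^2|\xi|^{2H-1}d\xi$. Now use Plancherel's
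identity and $\int_0^\infty u^{-2H}|e^{iu\xi}-1|^2du=C|\xi|^{2H-1}$.

In (ii), assume the bound is finite. Write $B_t=\int_0^tK_H(t,s)dW_s$, where $W$ is
a Brownian motion with the same filtration \cite{DU}. The shift of $B$ corresponds
to a shift $\int_0^\cdot v_sds$ of $W$, with $v$ adapted and
$\int_0^Tv_s^2ds=\|f\|_\theta^2$. The relative entropy of the law of
$W+\int_0^\cdot v_sds$ with respect to Wiener measure is at most
$\frac12E\int_0^Tv_s^2ds$, see \cite[Proposition 1]{Le}. Pinsker's inequality gives
the claim.
\end{proof}

\section{Asymptotic behavior of the LSE under path-dependent sampling}

For a partition $\pi$, let $X^\pi_t=X_{t_{i-1}}$ on $[t_{i-1},t_i)$, so that
$D(\pi)=\int_0^T(X_t^\pi)^2dt$. Put
\[
V(\pi)=\sum_i\big[(B_{t_i}-B_{t_{i-1}})^2-(t_i-t_{i-1})^{2H}\big].
\]
Our first lemma reduces the LSE to $V(\pi)$, for all partitions at once.

\begin{lemma}\label{red}
There is an event $\Omega_n$ with $P(\Omega_n^c)\le C/T$ on which
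$|I-\mu T|\le\mu T/2$ and, for every $\pi\in\Pn$,
\[
|V(\pi)|\le CT\Delta^{2H-1},\qquad |D(\pi)-I|\le CT\Delta^H,\qquad
\Big|\widehat\theta(\pi)-\widetilde\theta_T-\frac{V(\pi)}{2I}\Big|\le C\Delta^H .
\]
\end{lemma}

\begin{proof}
For $0\le j<n$, let $G_j$ be the supremum of $|B_t-B_s|/\sqrt{t-s}$ over
$j\Delta\le s<t\le(j+2)\Delta$. Since $H>\frac12$, Fernique's theorem and scaling
give $EG_j^2=C_1\Delta^{2H-1}$ with $C_1<\infty$. The variable
$G=(\sum_jG_j^2)^{1/2}$ is the supremum of the Gaussian variables $\sum_jy_j\xi_j$,
where $\sum_jy_j^2\le1$ and $\xi_j=(B_t-B_s)/\sqrt{t-s}$ for some $s<t$ in
$[j\Delta,(j+2)\Delta]$. By \eqref{norm},
\[
|E\xi_j\xi_l|\le C\Delta^{2H-1}(1+|j-l|)^{2H-2},\qquad\text{so}\qquad
\mathrm{Var}\Big(\sum_jy_j\xi_j\Big)\le C(n\Delta)^{2H-1}.
\]
The Gaussian concentration inequality yields
$P(G^2>4C_1n\Delta^{2H-1})\le\exp(-cn^{2-2H})\le C/T$. Define
\[
\Omega_n=\{G^2\le4C_1n\Delta^{2H-1},\ |I-\mu T|\le\mu T/2,\ X_T^2\le T\}.
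\]
By \eqref{cov} and \eqref{I}, $P(\Omega_n^c)\le C/T$. We work on $\Omega_n$, where
$|\widetilde\theta_T|\le C$ by \eqref{cont}.

Let $\beta_i=\sup_{t_{i-1}\le t\le t_i}|B_t-B_{t_{i-1}}|$ and
$\gamma_i=\theta\int_{t_{i-1}}^{t_i}|X_t|dt$. The steps which start in
$[j\Delta,(j+1)\Delta)$ are contained in $[j\Delta,(j+2)\Delta]$. Hence
\begin{equation}\label{bg}
\sum_i\beta_i^2\le2\Delta G^2\le CT\Delta^{2H-1},\qquad
\sum_i\gamma_i^2\le\theta^2\Delta I\le CT\Delta .
\end{equation}
This proves the bound on $V(\pi)$. It also gives
$\int_0^T(X_t-X_t^\pi)^2dt\le2\Delta\sum_i(\beta_i^2+\gamma_i^2)\le CT\Delta^{2H}$,
and the bound on $D(\pi)-I$ follows by Cauchy-Schwarz. In the same way,
\begin{equation}\label{XB}
\Big|\sum_i(X_{t_i}-X_{t_{i-1}})^2-\sum_i(B_{t_i}-B_{t_{i-1}})^2\Big|
\le\sum_i(2\beta_i\gamma_i+\gamma_i^2)\le CT\Delta^H .
\end{equation}

For $0\le u-s\le1$, a change of variables in \eqref{k} gives
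\[
k_s(u)=e^{\theta(u-s)}\big(a(u)-a(u-s)\big)=a(u)-H(u-s)^{2H-1}+O(u-s).
\]
Therefore $w(s,t)=\int_s^tk_s(u)du=\int_s^ta(u)du-\frac12(t-s)^{2H}+O((t-s)^2)$.
Insert this in \eqref{LSE}, and use \eqref{cont} and the identity
$-2x(y-x)=(y-x)^2-(y^2-x^2)$. With $|\pi|$ the largest step, we obtain for every path
\begin{equation}\label{id}
\widehat\theta(\pi)D(\pi)=\widetilde\theta_TI
+\frac12\sum_i\big[(X_{t_i}-X_{t_{i-1}})^2-(t_i-t_{i-1})^{2H}\big]+O(T|\pi|),
\end{equation}
provided $D(\pi)>0$. On $\Omega_n$ we have $D(\pi)\ge\mu T/4$, and \eqref{XB} and
\eqref{id} give
$(\widehat\theta(\pi)-\widetilde\theta_T)D(\pi)=\frac12V(\pi)+O(T\Delta^H)$. It
remains to note that $|V(\pi)/D(\pi)-V(\pi)/I|\le C\Delta^{3H-1}\le C\Delta^H$.
\end{proof}

For deterministic $\pi$, the variable $V(\pi)$ is centered. The next lemma shows
that this fails for the sequential design \eqref{star}. Put
\[
\rho_1=E[B_1(B_{3/2}-B_1)],\qquad\rho_2=E[B_1(B_2-B_{3/2})],\qquad
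\kappa^*=4\Phi'(1)\rho_1\rho_2 .
\]
These numbers are positive because $H>\frac12$.

\begin{lemma}\label{seq}
For every $z>0$ there is $C_z<\infty$ such that, for $n$ large,
\[
P\Big(\Big|\frac{V(\pi^*)}{T\Delta^{2H-1}}+\kappa^*\Big|>z\Big)\le\frac{C_z}T .
\]
\end{lemma}

\begin{proof}
Let $g_j,b_j,b_j'$ be the increments of $\Delta^{-H}B$ over
$[(j-1)\Delta,j\Delta]$, $[j\Delta,(j+\frac12)\Delta]$ and
$[(j+\frac12)\Delta,(j+1)\Delta]$. Their joint law does not depend on $\Delta$. Let
$q_j=b_jb_j'-E[b_jb_j']$, and let $\chi_j$ be the indicator of
$(j+\frac12)\Delta\in\pi^*$. Inserting this midpoint changes $V$ by
$-2\Delta^{2H}q_j$, so
\[
\frac{V(\pi^*)}{T\Delta^{2H-1}}=\frac1n\sum_{j=1}^n(g_j^2-1)-\frac2n\sum_{j=1}^{n-1}\chi_jq_j .
\]
Let $\chi_j^0=1_{\{|g_j|>1\}}$. Since $E[q_j\mid g_j]=\rho_1\rho_2(g_j^2-1)$, we
have $2E[\chi_j^0q_j]=\kappa^*$.

Fix $\eta\in(0,1)$. The variables $g_j^2-1$, $\chi_j^0q_j$, $q_j^2$ and
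$1_{\{||g_j|-1|\le\eta\}}$ are even functions of $(g_j,b_j,b_j')$. By \eqref{arc},
outside an event of probability $C_\eta/n$, their four averages over $j$ are within
$\eta$ of their means. Assume that this holds and that $\Omega_n$ occurs.

If $\chi_j\ne\chi_j^0$, then $||g_j|-1|\le\eta$ or
$\theta\int_{(j-1)\Delta}^{j\Delta}|X_t|dt>\eta\Delta^H$. The first case concerns
at most $3\eta n$ indices. By \eqref{bg}, the second concerns at most
$Cn\Delta^{2-2H}\eta^{-2}\le\eta n$ indices. By Cauchy-Schwarz,
$n^{-1}\sum_j|\chi_j-\chi_j^0||q_j|\le C\sqrt\eta$. The claim follows by taking
$\eta$ small.
\end{proof}

\subsection{Existence of the Skorohod integral}

In the Brownian case, a path frozen at stopping times is adapted, and its Skorohod
integral is an It\^o integral. The following result shows that this breaks down
here. It is the reason for our definition of $\widehat\theta(\pi)$.

\begin{prop}\label{nodom}
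Fix $T,\epsilon>0$. Let $\tau_0=0$,
$\tau_{i+1}=\inf\{t>\tau_i:|X_t-X_{\tau_i}|=\epsilon\}$, and let $u_t=X_{\tau_i}$
on $[\tau_i,\tau_{i+1})\cap[0,T]$. Then $u\in L^2(\Omega;\HH)$, but
$u\notin\mathrm{Dom}\,\delta$.
\end{prop}

\begin{proof}
The first claim holds because $|u-X|\le\epsilon$. We have $u=U(X)$, where $U(x)_t$
is the last point of $x_0+\epsilon\mathbb Z$ visited by the path $x$ during $[0,t]$.

The map $U$ is nondecreasing on paths started at $x_0$. Indeed, suppose that
$x\le y$ and $U(x)_t=l>l'=U(y)_t$. Let $s,s'$ be the last times in $[0,t]$ at which
$x=l$ and $y=l'$, respectively. Then $x>l'$ on $[s,t]$ and $y<l$ on $[s',t]$. This
gives $x>y$ at time $\max(s,s')$, which is impossible.

Let $J=[T/2,T]$, $M=\max_JX$ and $l=x_0+\epsilon$. Since the increments of $X$ are
nondegenerate, the maximum is attained at an almost surely unique point $\tau$, see
\cite[Lemma 2.6]{KP}. Approximating $J$ by finite sets shows that
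$M\in\mathbb D^{1,2}$ and $DM=e_\tau$.

Choose a smooth $\chi\ge0$ with $\chi(0)=0$ and $\chi=1$ on $J$. By Lemma
\ref{CM}(i), $\chi$ is a Cameron-Martin direction. So $X=Y+\zeta\chi$, where
$\zeta$ is a Gaussian variable with a density $f_\zeta$, independent of the process
$Y$. Then $M=\max_JY+\zeta$, and $\tau$ depends only on $Y$. By \eqref{k},
\[
\langle DM,u\rangle_\HH=\Psi(\zeta),\qquad
\Psi(z):=\int_0^Tk_\tau(t)\,U(Y+z\chi)_t\,dt .
\]
The function $\Psi$ is nondecreasing, and
$|\Psi(z)|\le C_{T,\epsilon}(1+\|Y\|_\infty+|z|)$. Let $z_0=l-\max_JY$ and
$F_h=(1-|M-l|/h)_+$. By dominated convergence, as $h\downarrow0$,
\begin{equation}\label{jump}
\begin{split}
E\langle DF_h,u\rangle_\HH
&=E\Big[\frac1h\Big(\int_{z_0-h}^{z_0}-\int_{z_0}^{z_0+h}\Big)\Psi(z)f_\zeta(z)dz\Big]\\
&\longrightarrow-E\big[f_\zeta(z_0)\big(\Psi(z_0+)-\Psi(z_0-)\big)\big].
\end{split}
\end{equation}

We show that this limit is negative. The path $x=Y+z_0\chi=X+(l-M)\chi$ has maximum
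$l$ on $J$. Consider the event
\[
|x-x_0|<\epsilon\ \text{ on }[0,T/2],\qquad x>x_0\ \text{ on }J,\qquad x_T<l .
\]
Fix a smooth path which starts at $x_0$, equals $l$ at $3T/4$, and lies in
$(x_0,l)$ at all other times. The event occurs whenever $X$ is close enough to this
path, so it has positive probability by Lemma \ref{CM}(i) and the support theorem
for Gaussian measures. On the event, $U(Y+z\chi)\equiv x_0$ for $z$ slightly below
$z_0$, whereas $U(x)=x_0+\epsilon1_{[\tau,T]}$ and $\tau<T$. Thus
$\Psi(z_0+)-\Psi(z_0-)\ge\epsilon\int_\tau^Tk_\tau(t)dt>0$.

If $u$ belonged to $\mathrm{Dom}\,\delta$, the left side of \eqref{jump} would equal
$E[F_h\delta(u)]$. This tends to $0$, since $F_h\to0$ in $L^2$. We have reached a
contradiction.
\end{proof}

\subsection{Uniform consistency of the LSE}

For integers $k<l$, let $U^\pm(k,l)$ be the supremum of $\pm V(\pi)$ over the
partitions of $[k,l]$ with steps at most $1$. Define the constants, depending only
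on $H$,
\[
\kappa^\pm=\sup_{m\ge1}\frac{EU^\pm(0,m)}m .
\]

\begin{theorem}\label{range}
We have $0<\kappa^\pm<\infty$ and, in probability,
\[
\Delta^{1-2H}\sup_{\pi\in\Pn}\big(\widehat\theta(\pi)-\widetilde\theta_T\big)\to\frac{\kappa^+}{2\mu},
\qquad
\Delta^{1-2H}\inf_{\pi\in\Pn}\big(\widehat\theta(\pi)-\widetilde\theta_T\big)\to-\frac{\kappa^-}{2\mu}.
\]
In particular, $\sup_{\pi\in\Pn}|\widehat\theta(\pi)-\theta|\to0$ in probability.
\end{theorem}

\begin{proof}
Concatenating partitions gives $U^\pm(k,m)\ge U^\pm(k,l)+U^\pm(l,m)$. The inequality
$\sum_i\beta_i^2\le2\Delta G^2$ from \eqref{bg} holds for every path, and with
$\Delta=1$ it gives $E|U^\pm(0,m)|\le Cm$. The increments of $B$ are stationary and
ergodic under the unit shift. By Kingman's subadditive ergodic theorem,
$U^\pm(0,n)/n\to\kappa^\pm<\infty$ almost surely.

The variables $V(\{0,1\})$ and $V(\{0,\frac12,1\})$ are centered and not almost
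surely equal. Hence their maximum has positive mean and their minimum has negative
mean. It follows that $\kappa^\pm\ge EU^\pm(0,1)>0$.

By self-similarity, $\sup_{\Pn}(\pm V)$ has the law of
$T\Delta^{2H-1}U^\pm(0,n)/n$. We conclude by Lemma \ref{red}, \eqref{I} and
$\Delta^H=o(\Delta^{2H-1})$.
\end{proof}

\subsection{Rate of convergence of the LSE}

Let $(\lambda_n)$ be any positive sequence tending to $1/\sigma_H$, for instance the
normalization of \cite{E}. Put
\[
S_n(\pi)=\lambda_n\sqrt T\big(\widehat\theta(\pi)-\theta\big),\qquad
\widetilde S_n=\lambda_n\sqrt T\big(\widetilde\theta_T-\theta\big),
\]
and
\[
d_n=\dK(\widetilde S_n,N),\qquad K_n=\sup_{\text{designs}}\dK(S_n(\pi),N).
\]
Recall that $d_n\to0$.

\begin{theorem}\label{BE}
(i) We have
\[
K_n+\frac1T\ \asymp\ d_n+\min(1,\varepsilon_n)+\frac1T ,
\]
and the same holds if the supremum is restricted to sequential designs.

(ii) $S_n(\pi)$ converges in law to $N$ for every sequence of designs if and only if
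$n\Delta_n^{4H-1}\to0$. If this condition fails, then $S_n(\pi^*)$ does not converge
in law to $N$.

(iii) If $\varepsilon_n\to\ell\in[0,\infty]$, then
\[
K_n\longrightarrow2\Phi\Big(\frac{\max(\kappa^+,\kappa^-)\,\ell}{4\mu\sigma_H}\Big)-1 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{red}, $|S_n(\pi)-\widetilde S_n|\le C\varepsilon_n$ on $\Omega_n$ for
all $\pi$. Since $\Phi$ is Lipschitz,
\begin{equation}\label{Kup}
K_n\le d_n+C\min(1,\varepsilon_n)+C/T .
\end{equation}
By Lemmas \ref{red} and \ref{seq}, with $z=\kappa^*/2$, we have
$S_n(\pi^*)\le\widetilde S_n-c\varepsilon_n$ with probability at least $1-C/T$.
Hence $P(S_n(\pi^*)\le0)\ge\Phi(c\varepsilon_n)-d_n-C/T$, and
\begin{equation}\label{Klow}
\dK(S_n(\pi^*),N)\ge c\min(1,\varepsilon_n)-d_n-C/T .
\end{equation}
Now fix $n$ and let $\pi$ run through deterministic partitions with $|\pi|\to0$. The
paths of $X$ are H\"older continuous of an order greater than $\frac12$, so
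\eqref{id} gives $\widehat\theta(\pi)\to\widetilde\theta_T$ almost surely. The
supremum over sequential designs is therefore at least $d_n$. Together with
\eqref{Kup} and \eqref{Klow}, this proves (i) and (ii).

For (iii), suppose first that $\ell<\infty$, and let
$s^\pm=\kappa^\pm\ell/(2\mu\sigma_H)$. By Theorem \ref{range}, $\sup_\pi S_n(\pi)$
and $\inf_\pi S_n(\pi)$ converge in law to $N+s^+$ and $N-s^-$. So, uniformly in $z$
and in the design,
\[
\Phi(z-s^+)-o(1)\le P(S_n(\pi)\le z)\le\Phi(z+s^-)+o(1).
\]
Both bounds are attained asymptotically. Indeed, on $\Omega_n$ the LSE is continuous
in the points of $\pi$. We may list the partitions with interior points in
$\Delta\mathbb Q$ and select the first one for which $\widehat\theta(\pi)$ is within
$1/T$ of the supremum, or of the infimum. Since
$\sup_z|\Phi(z+s)-\Phi(z)|=2\Phi(s/2)-1$ for $s\ge0$, the formula follows. If
$\ell=\infty$, then $S_n(\pi^*)\to-\infty$ in probability and $K_n\to1$.
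\end{proof}

\begin{remark}
The bound \eqref{Kup} is linear in $\varepsilon_n$, whereas
\cite[Theorem 3.6]{E} gives at best $\sqrt{\varepsilon_n}$, for the equidistant grid.
On that grid $V(\pi)=O_P(\sqrt n\Delta^{2H})$ by \eqref{arc}, so Lemma \ref{red}
yields the central limit theorem as soon as $n\Delta^{2H+1}\to0$. If this holds while
$n\Delta^{4H-1}\to\infty$, then adding the midpoints in \eqref{star} turns an
asymptotically normal error into one which tends to $-\infty$.
\end{remark}

\section{Optimal rate of estimation}

From now on an estimator is a measurable function of the data $(t_i,X_{t_i})_i$,
which does not involve $\theta$.

\subsection{An estimator attaining the rate}

The design can displace the recorded values by about $\Delta^H$. This matters least,
in relative terms, where $|X|$ is large, which suggests an exponential moment.
Empirical Laplace transforms are used in a similar way against contamination in
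\cite{CDRV}. For $p\ge1$, let
\[
M(\pi)=\frac1T\sum_i(t_i-t_{i-1})\cosh(pX_{t_{i-1}}),
\]
and let $\theta^*(\pi)$ be the point $\vartheta\in\Theta$ which minimizes
$|\mu(\vartheta)-2p^{-2}\log M(\pi)|$.

\begin{theorem}\label{upper}
Assume $\Delta\log^2T\le1$. There is $c_1>0$, depending only on $H,x_0,\Theta$, such
that for $p=\max(1,\sqrt{c_1L})$,
\[
\sup_{\theta\in\Theta}E_\theta\Big[\sup_{\pi\in\Pn}|\theta^*(\pi)-\theta|\Big]\le Cr_n .
\]
\end{theorem}

\begin{proof}
Consider first any $p\in[1,\Delta^{-1/4}]$. Then $p^2\Delta\le p\Delta^H\le1$. Put
$m=e^{p^2\mu/2}$, $m_t=x_0e^{-\theta t}$ and
$M_0=T^{-1}\int_0^T\cosh(pX_t)dt$. We have
$E\cosh(pX_t)=\cosh(pm_t)e^{p^2R(t,t)/2}$, and the covariance of $\cosh(pX_s)$ and
$\cosh(pX_t)$ equals $e^{p^2(R(s,s)+R(t,t))/2}$ times
\[
\cosh(pm_s)\cosh(pm_t)\big(\cosh(p^2R(s,t))-1\big)
+\sinh(pm_s)\sinh(pm_t)\sinh(p^2R(s,t)).
\]
By \eqref{cov}, $|E\cosh(pX_t)-m|\le e^{Cp^2}e^{-\theta t}$, and the covariance is at
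most $e^{Cp^2}(R(s,t)^2+e^{-\theta(s+t)})$. As $H<\frac34$, we get
\begin{equation}\label{M0}
E|M_0/m-1|\le e^{Cp^2}T^{-1/2}.
\end{equation}

Let $\omega_t=\sup\{|X_s-X_t|:(t-\Delta)_+\le s\le t\}$. By \eqref{OU}, scaling and
Fernique's theorem, $E\exp(c\,\omega_t^2\Delta^{-2H})\le2$ uniformly in $t$. Hence
$Ee^{p\omega_t}\le1+Cp\Delta^H$. For every $\pi\in\Pn$,
\begin{equation}\label{sand}
e^{-p\omega_t}\cosh(pX_t)\le\cosh(pX_t^\pi)\le e^{p\omega_t}\cosh(pX_t).
\end{equation}
Tilting the probability by $e^{\pm pX_t}$ shifts the path of $X$ by
$\pm pR(\cdot,t)$. By \eqref{cov}, this increases $\omega_t$ by at most $Cp\Delta$.
Therefore
\[
E\big[(e^{p\omega_t}-1)\cosh(pX_t)\big]
\le\big(e^{Cp^2\Delta}Ee^{p\omega_t}-1\big)E\cosh(pX_t)
\le Cp\Delta^HE\cosh(pX_t).
\]
With \eqref{M0} and \eqref{sand}, this gives
\begin{equation}\label{Mpi}
E\sup_{\pi\in\Pn}|M(\pi)/m-1|\le Cp\Delta^H+e^{Cp^2}T^{-1/2}.
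\end{equation}

Next, $\sup_t\omega_t\le3\max_{j\le n}\omega_{j\Delta}$, so
\[
P\big(p\sup_t\omega_t>1\big)\le2n\exp(-c\Delta^{1/2-2H})\le1/T .
\]
The last step uses $2H-\frac12>\frac12$ and $\log(nT)=O(\Delta^{-1/2})$. Thus the
event $\{p\sup_t\omega_t\le1,\ M_0\ge m/2\}$ has probability at least
$1-e^{Cp^2}T^{-1/2}$. On this event $M(\pi)\ge m/(2e)$ for all $\pi$, by
\eqref{sand}. Since $|\mu'|\ge c$ on $\Theta$, we then have
\[
|\theta^*(\pi)-\theta|\le Cp^{-2}|\log(M(\pi)/m)|\le Cp^{-2}|M(\pi)/m-1| .
\]
Off the event, the error is at most $\theta_1-\theta_0$. By \eqref{Mpi}, there is
$C_2\ge1$, independent of $p$, such that
\[
E\sup_{\pi\in\Pn}|\theta^*(\pi)-\theta|\le C\Delta^H/p+e^{C_2p^2}T^{-1/2}.
\]

Take $c_1=1/(4C_2)$. The resulting $p$ is at most $\Delta^{-1/4}$, because
$L\le2\log T\le2\Delta^{-1/2}$. The first term is at most $C\Delta^H/\sqrt L$. For the
second, put $y=T\Delta^{2H}$ and note that
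\[
e^{C_2p^2}\le C(e+y)^{1/4}\le C\big(1+\sqrt{y/\log(e+y)}\big)=C\sqrt T\,r_n .\qedhere
\]
\end{proof}

\subsection{The lower bound}

We construct two trajectories with different drifts which agree on a partition in
$\Pn$. The first lemma brings them close to each other. Its method, which is to
control one equation and pay for the control by a change of measure, is familiar from
ergodic theory, see \cite{Ha,BKS}. The second lemma makes close trajectories meet.

\begin{lemma}\label{close}
There are $c_2,c_3>0$ with the following property. Let $\theta$ and
$\theta'=\theta+\eta$ belong to $\Theta$, with $\eta>0$. Let $A=0$ or $A\ge1$, and
assume
\[
\eta^2\big(1+Te^{-c_2A^2}\big)\le c_3 .
\]
Then there is a coupling $(X,Y)$ of $P_\theta$ and $P_{\theta'}$ such that, with
probability at least $\frac12$, $\|X-Y\|_\infty\le\eta A$ and $X_T=Y_T$.
\end{lemma}

\begin{proof}
Let $X$ and $\overline X$ solve \eqref{OU} with drifts $\theta$ and $\theta'$ and the
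same $B$. Then $X-\overline X=\eta Z$, where $Z_0=0$ and $Z'=\overline X-\theta Z$.
The processes $Z$ and $Z'$ are Gaussian, with bounded means and variances. Their
increments over a time $u\le1$ are $O(u^H)$ in every $L^q(\Omega)$, $q<\infty$.

Fix a smooth function $Q_1$ which vanishes on $[-\frac12,\frac12]$, equals $z$ for
$|z|\ge1$, and satisfies $|z-Q_1(z)|\le1$. Let $Q(z)=AQ_1(z/A)$ if $A\ge1$, and
$Q(z)=z$ if $A=0$. In both cases
\[
|z-Q(z)|\le A,\qquad |Q'|+|Q''|\le C,\qquad Q=0\ \text{ on }[-A/2,A/2].
\]
Let $\chi:\R\to[0,1]$ be a translate of a fixed smooth function, with $\chi=0$ on
$(-\infty,T-1]$ and $\chi(T)=1$. Define the adapted processes
\[
f_1=Q(Z),\qquad f_2=\chi\,(Z-Q(Z)),\qquad X^*=\overline X+\eta(f_1+f_2).
\]
Then $X-X^*=\eta(1-\chi)(Z-Q(Z))$ is bounded by $\eta A$ and vanishes at $T$.

Let $g_i=(f_i'+\theta'f_i)1_{[0,T]}$. The variable $g_1(t)$ vanishes unless
$|Z_t|\ge A/2$, an event of probability at most $Ce^{-cA^2}$. By H\"older's
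inequality, for some $c_2>0$, all $u\le1$ and all $t,t+u\in[0,T]$,
\[
Eg_1(t)^2\le Ce^{-c_2A^2},\qquad E|g_1(t+u)-g_1(t)|^2\le Cu^{2H}e^{-c_2A^2}.
\]
The process $g_2$ is supported in $[T-1,T]$ and satisfies the same bounds without the
exponential factor. Taking the endpoints of $[0,T]$ into account, $g=g_1+g_2$
satisfies
\[
E\|g(\cdot+u)-g\|_{L^2(\R)}^2\le C\min(1,u)\big(1+Te^{-c_2A^2}\big),\qquad u>0 .
\]
Since $1<2H<2$, Lemma \ref{CM}(i) gives
$E\|\eta(f_1+f_2)\|_{\theta'}^2\le Cc_3\le1$ for $c_3$ small. By Lemma \ref{CM}(ii),
$\dTV(\mathrm{Law}(X^*),P_{\theta'})\le\frac12$. On an extension of the probability
space there is thus $Y$ of law $P_{\theta'}$ with $P(Y=X^*)\ge\frac12$.
\end{proof}

\begin{lemma}\label{osc}
There is $\kappa_0>0$ with the following property. For every $\theta\in\Theta$ there
is a pair $(Y,\overline Y)$, with both marginals equal to $P_\theta$, such that
almost surely $\overline Y-Y$ vanishes at $0$ and $T$, and takes both values
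$\pm\kappa_0\Delta^H$ in each interval $[j\Delta/2,(j+1)\Delta/2]$, $0\le j<2n$.
\end{lemma}

\begin{proof}
Fix a smooth $\psi$ supported in $(0,1)$, with maximum $1$ and minimum $-1$. Let
$\psi_j(t)=\psi(2t/\Delta-j)$ for $0\le j<2n$. These functions have disjoint
supports. So, for $f=\sum_jy_j\psi_j$ and $g=f'+\theta f$,
\[
\|g(\cdot+u)-g\|_{L^2}^2\le\min\big(4\|g\|_{L^2}^2,\,u^2\|g'\|_{L^2}^2\big)
\le C\Delta^{-1}\min(1,u^2\Delta^{-2})\sum_jy_j^2 .
\]
By Lemma \ref{CM}(i), $\|f\|_\theta^2\le\kappa_0^{-2}\Delta^{-2H}\sum_jy_j^2$ for some
constant $\kappa_0>0$. Let $\ell$ be a finite linear combination of point
evaluations. Taking $y_j=\ell(\psi_j)$ in
$\ell(f)^2\le\|f\|_\theta^2\,\mathrm{Var}\,\ell(X)$ gives
$\kappa_0^2\Delta^{2H}\sum_j\ell(\psi_j)^2\le\mathrm{Var}\,\ell(X)$. Hence
\[
R(s,t)-\kappa_0^2\Delta^{2H}\sum_j\psi_j(s)\psi_j(t)
\]
is a covariance function. Let $Y^\circ$ be a Gaussian process with this covariance
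and with mean $x_0e^{-\theta t}$. The variances of its increments are at most those
of $X$, so it has a continuous version.

Let $(\xi_j)$ be independent standard normal variables, independent of $Y^\circ$.
Define $\overline\xi_j$ by $\Phi(\overline\xi_j)=\Phi(\xi_j)+\frac12$ modulo $1$. The
$\overline\xi_j$ are again independent and standard normal. Moreover,
$|\overline\xi_j-\xi_j|\ge1$ because $\Phi'\le\frac12$. The processes
\[
Y=Y^\circ+\kappa_0\Delta^H\sum_j\xi_j\psi_j,\qquad
\overline Y=Y^\circ+\kappa_0\Delta^H\sum_j\overline\xi_j\psi_j
\]
have the required properties.
\end{proof}

\begin{theorem}\label{lower}
For every large $n$ there is a design, not depending on $\theta$, such that every
estimator $\check\theta$ satisfies
\[
\sup_{\theta\in\Theta}E_\theta|\check\theta-\theta|\ge c\,r_n .
\]
\end{theorem}

\begin{proof}
We use Le Cam's two-point bound. If the laws of the data under $\theta=\theta_0$ and
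$\theta'=\theta_0+\eta$ are at total variation distance at most $v$, then the maximal
risk is at least $\eta(1-v)/2$.

Lemma \ref{close} with $A=0$ and $\eta=\sqrt{c_3/(1+T)}$ gives
$\dTV(P_\theta,P_{\theta'})\le\frac12$. Hence the maximal risk is at least
$cT^{-1/2}$ for every design.

Now let $A=A_0\sqrt L$ and $\eta=\kappa_0\Delta^H/A$, with a constant $A_0\ge1$. With
$y=T\Delta^{2H}$,
\[
\eta^2\big(1+Te^{-c_2A^2}\big)\le\kappa_0^2A_0^{-2}\big(1+y(e+y)^{-c_2A_0^2}\big)\le c_3
\]
once $A_0$ is large enough. By \eqref{I} and Chebyshev's inequality, there is $C_3$
with the following property. If $\eta\ge C_3T^{-1/2}$, then comparing $I/T$ with
$(\mu(\theta)+\mu(\theta'))/2$ is a test between $P_\theta$ and $P_{\theta'}$ whose two
error probabilities are at most $\frac18$. If $\eta<C_3T^{-1/2}$, then
$r_n\le CT^{-1/2}$ and we are done. So assume $\eta\ge C_3T^{-1/2}$, in which case
$r_n\le C\eta$.

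Glue the coupling $(X,Y)$ of Lemma \ref{close} to the pair $(Y,\overline Y)$ of Lemma
\ref{osc}, the latter taken for the drift $\theta'$. Then $X$ has law $P_\theta$ and
$\overline Y$ has law $P_{\theta'}$. On an event of probability at least $\frac12$,
\[
\|X-Y\|_\infty\le\kappa_0\Delta^H,\qquad X_0=\overline Y_0,\qquad X_T=\overline Y_T .
\]
On this event, $\overline Y-X$ takes a nonnegative and a nonpositive value in each
interval $[j\Delta/2,(j+1)\Delta/2]$. It therefore has a zero there. Let $\pi$ consist
of $0$, $T$ and the first zero in each of these intervals. Then $\pi\in\Pn$, and
$X=\overline Y$ at every point of $\pi$. Off the event, let $\pi$ be the equidistant
grid.

Let $\Pi$ and $\Pi'$ be the conditional laws of $\pi$ given $X$ and given
$\overline Y$. They are designs. By construction, the laws of the data under
$(\theta,\Pi)$ and under $(\theta',\Pi')$ are at total variation distance at most
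$\frac12$.

Finally, consider the single design which applies the above test to the path, and
then uses $\Pi$ if the test selects $\theta$ and $\Pi'$ otherwise. For this design,
the laws of the data under $\theta$ and $\theta'$ are at distance at most
$\frac18+\frac12+\frac18=\frac34$. The maximal risk is thus at least
$\eta/8\ge cr_n$.
\end{proof}

\begin{remark}
Let $\Delta_n=n^{-\gamma}$ with $0<\gamma<1$. The central limit theorem for the LSE
holds for all designs if and only if $\gamma>\frac1{4H-1}$. Some estimator attains the
rate $T_n^{-1/2}$ for all designs if and only if $\gamma\ge\frac1{2H+1}$. For smaller
$\gamma$, the optimal rate is $n^{-\gamma H}/\sqrt{\log n}$.

The design in Theorem \ref{lower} uses the whole trajectory, unlike $\pi^*$. We do
not know the minimax rate when the observation times are required to be stopping
times.
\end{remark}

\end{document}
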